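# The critical error exponent of a proximal algorithm for multi-valued variational inclusions with moving convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balooee, Postolache and Yao proved that a proximal algorithm for a system of multi-valued variational inclusions converges when a contraction constant $\Lambda$ is less than one and the errors tend to zero and have bounded variation. We determine how far the last hypothesis can be weakened when the multi-valued terms are Lipschitz translates of fixed bounded closed convex subsets of Hilbert spaces and the algorithm selects nearest points. In this setting, bounded variation can be replaced by finite $p$-variation if and only if
$$p\le \frac{\pi}{\arccos(-\Lambda)}.$$
For every larger $p$, we construct an example in $\ell^2$, with affine data, compact values and $p$-summable errors, whose iterates travel forever around a closed curve. In the same setting, we find the exponent of the worst-case convergence rate under polynomially decaying errors. The main tool is a bound, with best constant $1/|\cos\pi\sigma|$, for the Hilbert space play operator in the fractional Sobolev seminorm of order $\sigma\in(\frac12,1)$.

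*2020 Mathematics Subject Classification.* 47J22; 47J25; 47H04; 47J40.

*Keywords.* System of variational inclusions, Nadler's technique, inexact iteration, $p$-variation, sweeping process, play operator.

## 1. Introduction

Resolvents can rarely be evaluated exactly, so convergence theorems for proximal methods usually include a condition on computational errors. The classical condition, used by Rockafellar [12], is summability. Proximal methods were later extended to $H$-monotone operators by Fang and Huang [4] and to general $H$-monotone operators on Banach spaces by Xia and Huang [13]. Additional multi-valued terms are commonly handled by the selection technique of Nadler [10].

Balooee, Postolache and Yao [1] combined these tools for a system of inclusions with general $(H,\eta)$-monotone operators. Their Theorem 3.9 assumes that a constant $\Lambda$ formed from the data is less than one, and that the errors tend to zero and have bounded variation. For a single-valued contraction, it is enough that the errors tend to zero. A multi-valued problem, however, may have a continuum of solutions along which the iterates drift. We ask how rough the errors must be for this drift to prevent convergence.

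If every selection permitted by Nadler's technique is allowed, bounded variation cannot be weakened, for an elementary reason (Remark 3.3). We therefore select nearest points. The selection step is then Moreau's catching-up scheme for the sweeping process [9], with a state-dependent set as in Kunze and Monteiro Marques [8]. For translates of a fixed convex set, called *moving sets*, the solution map of the sweeping process is the play operator. Its theory for inputs of bounded variation is well developed; see [6, 7]. The closest results we know for finite $p$-variation concern finite-dimensional sets that do not depend on the state. Falkowski and Słomiński [3] treat boxes, and Castaing, Marie and Raynaud de Fitte [2] treat convex sets with nonempty interior.

For moving sets in Hilbert spaces, with no assumption on dimension or interior, we show that the answer is governed by the functions
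$$\sigma_\rho=\frac12+\frac{\arcsin\rho}{\pi},\qquad p_*(\rho)=\frac1{\sigma_\rho}=\frac{\pi}{\arccos(-\rho)},\qquad 0\le\rho<1. \tag{1}$$
The function $p_*$ decreases continuously from $2$ towards $1$, and $p_*(\frac12)=\frac32$. Under the hypotheses of [1], vanishing errors of finite $p$-variation are always harmless in this setting exactly when $p\le p_*(\Lambda)$. Thus the error condition can be weakened for every $\Lambda\in(0,1)$, but never as far as square summability. To our knowledge, both this threshold and the sharp inequality behind it are new.

Section 2 fixes notation and ends with the inequality for the play operator. Its proof uses a fractional derivative as a multiplier, in the manner of Zames and Falb [14]. Section 3 recalls the system and the algorithm and proves convergence, with a rate. Section 4 shows that the threshold, the exponent of the rate and the constant in the inequality are optimal. The examples there are built on a screw line in the sense of von Neumann and Schoenberg [11], chosen so that its convex hull has suitable normal directions.

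## 2. Preliminaries and a Basic Inequality

All spaces are real unless stated otherwise. Finite products carry the sum norm, $\widehat H$ is the Hausdorff metric, and $\mathrm i$ is the imaginary unit.

**Definition 2.1.** Let $p\ge1$ and let $y=(y_m)_{m\ge0}$ be a sequence in a Banach space. Put
$$\operatorname{Var}_p(y;l,m)=\sup\Big\{\sum_{r=1}^{R}\|y_{m_r}-y_{m_{r-1}}\|^p:\ l\le m_0<\dots<m_R\le m\Big\}$$
and $\operatorname{Var}_p(y)=\sup_m\operatorname{Var}_p(y;0,m)$. We say that $y$ *satisfies* $(E_p)$ if $y_m\to0$ and $\operatorname{Var}_p(y)<\infty$.

The error condition (7) of [1] is $(E_1)$. We use three elementary facts. First, $\operatorname{Var}_p^{1/p}$ is a seminorm. Second, $\operatorname{Var}_p$ is superadditive over adjacent intervals, so $\operatorname{Var}_p(y)<\infty$ implies $\sup_m\operatorname{Var}_p(y;l,m)\to0$ as $l\to\infty$. Third,
$$\operatorname{Var}_p(y;l,m)\le2^p\sum_{r\ge l}\|y_r\|^p, \tag{2}$$
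so every $p$-summable sequence satisfies $(E_p)$.

**Definition 2.2.** A *path* in a Banach space $X$ is a Lipschitz function $f:\mathbb R\to X$ that is constant near $-\infty$ and constant near $+\infty$. For $\frac12<\sigma<1$, its fractional Sobolev seminorm is given by
$$[f]_\sigma^2=\int_0^\infty\!\int_{\mathbb R}\frac{\|f(s)-f(s-h)\|^2}{h^{1+2\sigma}}\,ds\,dh .$$

For a path in a Hilbert space, write $\widetilde f(\xi)=\int f'(s)e^{-\mathrm is\xi}\,ds$, with values in the complexification. The function $f-f(\cdot-h)$ has Fourier transform $(1-e^{-\mathrm ih\xi})\widetilde f(\xi)/(\mathrm i\xi)$. Plancherel's theorem therefore gives
$$[f]_\sigma^2=C_\sigma\int_0^\infty\xi^{2\sigma-2}\|\widetilde f(\xi)\|^2\,d\xi \tag{3}$$
with a constant $C_\sigma\in(0,\infty)$.

**Lemma 2.3.** *Let $f$ be a path in a Banach space and let $\frac12<\sigma<\frac1p\le1$. The following hold with $C$ depending only on $\sigma$ and $p$.*

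(i) *If $f$ is constant on $(-\infty,0]$ and on $[L,\infty)$, and $\|f(s)-f(r)\|\le D|s-r|^{1/p}$ for all $r,s$, then $[f]_\sigma\le CDL^{1/p+1/2-\sigma}$. In particular, every path has finite seminorm.*

(ii) *$\|f(s)-f(r)\|\le C[f]_\sigma|s-r|^{\sigma-1/2}$ for all $r,s$.*

*Proof.* For (i), integrate the bound
$$\int\|f(s)-f(s-h)\|^2ds\le D^2(L+h)\min\{h,L\}^{2/p}$$
against $h^{-1-2\sigma}$. For (ii), composition with norm-one functionals reduces the claim to real-valued $f$. Fourier inversion, the Cauchy–Schwarz inequality and (3) then give
$$|f(s)-f(s-h)|^2\le C[f]_\sigma^2\int_0^\infty|1-e^{-\mathrm ih\xi}|^2\xi^{-2\sigma}d\xi=C'[f]_\sigma^2h^{2\sigma-1}.\qquad\square$$

**Definition 2.4.** Let $K$ be a nonempty closed convex subset of a Hilbert space $V$, and let $u,w$ be paths in $V$. We say that $u$ is *swept by* $w+K$ if $z=u-w$ takes its values in $K$ and, for almost every $s$,
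$$\langle u'(s),z(s)-c\rangle\le0\qquad\text{for all }c\in K. \tag{4}$$

In other words, $-u'(s)$ is normal to $w(s)+K$ at $u(s)$. For a given initial value, the map $w\mapsto u$ is the play operator.

**Theorem 2.5.** *If $u$ is swept by $w+K$ and $\frac12<\sigma<1$, then*
$$|\cos\pi\sigma|\,[u]_\sigma\le[w]_\sigma .$$

*Proof.* Put $\gamma=2\sigma-1\in(0,1)$. For paths $f,g$ in $V$, define
$$Q(f,g)=\int_0^\infty h^{-1-\gamma}\int_{\mathbb R}\langle f'(s),g(s)-g(s-h)\rangle\,ds\,dh .$$
The inner integral is $O(\min\{h,1\})$, so $Q$ is a well-defined bilinear form. By Plancherel's theorem, the inner integral equals
$$\frac1\pi\operatorname{Re}\int_0^\infty\frac{1-e^{-\mathrm ih\xi}}{\mathrm i\xi}\,\big(\widetilde g(\xi)\mid\widetilde f(\xi)\big)\,d\xi,$$
where $(\cdot\mid\cdot)$ is the Hermitian inner product. For $\xi>0$,
$$\int_0^\infty(1-e^{-\mathrm ih\xi})h^{-1-\gamma}dh=\frac{\Gamma(1-\gamma)}{\gamma}\,e^{\mathrm i\pi\gamma/2}\xi^\gamma .$$
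The integral of the absolute value of this integrand is also a constant multiple of $\xi^\gamma$. Hence (3) and the Cauchy–Schwarz inequality justify Fubini's theorem, and
$$Q(f,g)=\frac{\Gamma(1-\gamma)}{\pi\gamma}\operatorname{Re}\Big(e^{\mathrm i\pi(\gamma-1)/2}\int_0^\infty\xi^{\gamma-1}\big(\widetilde g\mid\widetilde f\big)\,d\xi\Big).$$
Comparing with (3), we find a single constant $D_\sigma>0$ such that
$$Q(f,f)=D_\sigma\sin\frac{\pi\gamma}2\,[f]_\sigma^2,\qquad |Q(f,g)|\le D_\sigma[f]_\sigma[g]_\sigma .$$
Taking $c=z(s-h)$ in (4) gives $Q(u,z)\le0$, that is, $Q(u,u)\le Q(u,w)$. Since $\sin(\pi\gamma/2)=|\cos\pi\sigma|$, the result follows. $\square$

## 3. Formulation, Iterative Algorithm and Convergence Analysis

Let $E_1,\dots,E_n$ be Banach spaces. The system of [1] asks for $x_i\in E_i$, $t_j\in T_j(x_j)$ and $s_j\in S_j(x_{n-j+1})$ such that
$$a_i\in A_i(x_i-G_i(x_i))+P_i(g_1(s_1),\dots,g_n(s_n))+M_i(x_i)-F_i(t_1,\dots,t_n) \tag{5}$$
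for $i=1,\dots,n$. We write $G_i$ for the mapping called $p_i$ in [1]. The single-valued data are Lipschitz, and $S_j,T_j$ are $\widehat H$-Lipschitz. Each $M_i:E_i\rightrightarrows E_i^*$ is general $(H_i,\eta_i)$-strongly monotone with constant $\theta_i$, where $H_i$ is $\eta_i$-monotone.

List the mappings $T_1,\dots,T_n,S_1,\dots,S_n$ as $U_k:E_{j(k)}\rightrightarrows V_k$, and put $u=(t_1,\dots,t_n,s_1,\dots,s_n)$. By [1, Theorem 3.1], system (5) is equivalent to
$$x_i=\Phi_i(x_i,u)\ \text{ for all }i,\qquad u_k\in U_k(x_{j(k)})\ \text{ for all }k, \tag{6}$$
where, for parameters $\lambda_i>0$,
$$\Phi_i(x,u)=(H_i+\lambda_iM_i)^{-1}\big[H_i(x)-\lambda_i\big(A_i(x-G_i(x))+P_i(g_1(s_1),\dots,g_n(s_n))-a_i-F_i(t_1,\dots,t_n)\big)\big].$$
Theorem 2.15 and estimates (10)–(14) of [1] give
$$\|\Phi_i(x,u)-\Phi_i(x',u')\|\le\omega_i\|x-x'\|+\sum_kb_{ik}\|u_k-u_k'\|. \tag{7}$$
Writing $\lambda_f$ for the Lipschitz constant assigned to a mapping $f$, the constants are
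$$\omega_i=\frac{\lambda_{\eta_i}(\lambda_{H_i}+\lambda_i\lambda_{A_i}\lambda_{I-G_i})}{\lambda_i\theta_i},\qquad b_{ij}=\frac{\lambda_{\eta_i}\lambda_{F_{i,j}}}{\theta_i},\qquad b_{i,n+j}=\frac{\lambda_{\eta_i}\lambda_{P_{i,j}}\lambda_{g_j}}{\theta_i}. \tag{8}$$
Here $\lambda_{F_{i,j}}$ and $\lambda_{P_{i,j}}$ refer to the $j$th argument, and $\lambda_{I-G_i}$ is the bound in [1, (12)].

In the rest of this section, (6) may be any finite system satisfying (7) with nonnegative constants. Let $\ell_k$ be an $\widehat H$-Lipschitz constant of $U_k$, and set
$$\beta_j=\sum_i\sum_{k:\,j(k)=j}b_{ik}\ell_k,\qquad\Lambda=\max_j(\omega_j+\beta_j).$$
Apart from misprints in its subscripts, condition (8) of [1] says that $\Lambda<1$. In that case we define the *gain*
$$\rho=\max_j\frac{\beta_j}{1-\omega_j}.$$
Since $\beta_j\le\Lambda-\omega_j\le\Lambda(1-\omega_j)$, we have $\rho\le\Lambda$. The inequality is strict if all $\omega_j$ are positive. This is the case in [1], where Lipschitz constants are positive by definition.

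**Definition 3.1.** System (6) is of *moving-set type* if, for every $k$,
$$U_k(x)=W_k(x)+K_k,$$
where $W_k$ is single-valued and either $K_k$ is a nonempty bounded closed convex subset of a Hilbert space $V_k$, or $K_k=\{0\}$ and $V_k$ is any Banach space.

For such sets $\widehat H(a+K_k,b+K_k)=\|a-b\|$, so $W_k$ is $\ell_k$-Lipschitz.

**Algorithm 3.2.** For a system of moving-set type, fix $\alpha\in(0,1]$, a point $x_0\in\prod_iE_i$, and points $u_{k,0}\in U_k(x_{j(k),0})$. Given errors $e_m\in\prod_iE_i$, compute
$$\begin{aligned}x_{i,m+1}&=(1-\alpha)x_{i,m}+\alpha\Phi_i(x_{i,m},u_m)+\alpha e_{i,m},\\ u_{k,m+1}&=\text{the point of }U_k(x_{j(k),m+1})\text{ nearest to }u_{k,m}.\end{aligned}$$

Nearest points satisfy Nadler's selection inequality. This is therefore an instance of [1, Algorithm 3.4], with its two error terms merged into one.

**Remark 3.3.** Some choice of selection rule is needed to go beyond $(E_1)$. On $\mathbb R$, take $\Phi=0$, $U(x)=x+[-2,2]$, $\alpha=1$ and $x_0=u_0=0$. Let $e_m\to0$ have infinite variation, with $|e_m|\le1$. Then $x_{m+1}=e_m$ and $[-1,1]\subset U(x_m)$ for all $m$. Nadler's inequality allows $u_m$ to take steps of length $|e_m-e_{m-1}|$, so it can travel between $-1$ and $1$ indefinitely.

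**Theorem 3.4.** *Consider a system of moving-set type with $\Lambda<1$ and gain $\rho$, and let $(x_m,u_m)$ be generated by Algorithm 3.2.*

(i) *If the errors satisfy $(E_p)$ with $1\le p<p_*(\rho)$, then $(x_m,u_m)$ converges strongly to a solution $(x_\infty,u_\infty)$ of (6).*

(ii) *If $\|e_m\|=O(m^{-\kappa})$ with $\kappa>\sigma_\rho$, then the same conclusion holds, and for every $\varepsilon>0$,*
$$\|x_m-x_\infty\|+\|u_m-u_\infty\|=O(m^{\sigma_\rho-\kappa+\varepsilon}).$$

*Proof.* Let $1\le p<p_*(\rho)$ and choose $\sigma\in(\sigma_\rho,1/p)$. Then $c:=|\cos\pi\sigma|>\rho$. Below, $C$ denotes constants depending only on $p$, $\sigma$ and the Lipschitz constants of the system.

*Step 1: increments and residuals.* Put $d_m=\|x_{m+1}-x_m\|$. The selection rule gives
$$\|u_{k,m+1}-u_{k,m}\|\le\ell_k\|x_{j(k),m+1}-x_{j(k),m}\|.$$
Subtracting consecutive steps of the algorithm and using (7), we obtain
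$$d_m\le(1-\alpha+\alpha\Lambda)d_{m-1}+\alpha\|e_m-e_{m-1}\|. \tag{9}$$
The residuals $y_{i,m}=x_{i,m}-\Phi_i(x_{i,m},u_m)$ satisfy
$$y_m=e_m-\alpha^{-1}(x_{m+1}-x_m). \tag{10}$$
We shall prove that, for all $l<N$,
$$\|x_N-x_l\|+\|u_N-u_l\|\le C\Big(\operatorname{Var}_p(y;l,N)+\sum_{m=l}^{N-1}d_m^p\Big)^{1/p}. \tag{11}$$

*Step 2: passage to continuous time.* We use the standard time change that turns finite $p$-variation into Hölder continuity (see [5]). Fix $\delta>0$ and put
$$\tau_m=\operatorname{Var}_p(y;l,m)+\sum_{r=l}^{m-1}(d_r^p+\delta)\quad(l\le m\le N),\qquad L=\tau_N .$$
These times increase strictly from $\tau_l=0$. By superadditivity,
$$\|y_{m'}-y_m\|^p\le\tau_{m'}-\tau_m\quad(m<m'),\qquad d_m^p\le\tau_{m+1}-\tau_m. \tag{12}$$

Let $z_{k,m}=u_{k,m}-W_k(x_{j(k),m})\in K_k$. Define paths $x,u_k,z_k$ on each interval $I_m=[\tau_m,\tau_{m+1}]$ as follows.

- The path $x$ moves affinely from $x_m$ to $x_{m+1}$.
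- On the first half of $I_m$, $u_k$ equals $u_{k,m}$, while $z_k$ moves affinely from $z_{k,m}$ to $z_{k,m+1}$.
- On the second half, $z_k$ equals $z_{k,m+1}$, while $u_k$ moves affinely from $u_{k,m}$ to $u_{k,m+1}$.

Extend all paths by their end values outside $[0,L]$. When $V_k$ is a Hilbert space, the characterization of nearest points gives
$$\langle u_{k,m+1}-u_{k,m},\,z_{k,m+1}-v\rangle\le0\qquad(v\in K_k).$$
Thus $u_k$ is swept by $(u_k-z_k)+K_k$, and Theorem 2.5 yields
$$c\,[u_k]_\sigma\le[u_k-z_k]_\sigma. \tag{13}$$
If $K_k=\{0\}$, then $z_k=0$ and (13) holds because $c\le1$.

*Step 3: the defects.* Consider the paths
$$y_i(s)=x_i(s)-\Phi_i(x_i(s),u(s)),\qquad\zeta_k(s)=u_k(s)-z_k(s)-W_k(x_{j(k)}(s)).$$
On $I_m$ they have Lipschitz constant at most $Cd_m/|I_m|\le C|I_m|^{1/p-1}$. Hence they are $1/p$-Hölder there with constant $C$. At the nodes, $y_i(\tau_m)=y_{i,m}$ and $\zeta_k(\tau_m)=0$, so (12) gives the same Hölder bound between any two nodes.

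For two times in different intervals, insert the first and last nodes between them. This shows that $y_i$ and $\zeta_k$ are $1/p$-Hölder on $\mathbb R$ with constant $C$. By Lemma 2.3(i),
$$[y_i]_\sigma+[\zeta_k]_\sigma\le CB,\qquad B:=L^{1/p+1/2-\sigma}.$$

*Step 4: closing the estimate.* By (7),
$$(1-\omega_i)\|x_i(s)-x_i(r)\|\le\sum_kb_{ik}\|u_k(s)-u_k(r)\|+\|y_i(s)-y_i(r)\|.$$
Minkowski's inequality, (13) and Step 3 give
$$(1-\omega_i)[x_i]_\sigma\le\sum_kb_{ik}[u_k]_\sigma+CB,\qquad c\,[u_k]_\sigma\le\ell_k[x_{j(k)}]_\sigma+CB .$$
The finite number $\Sigma=\sum_i(1-\omega_i)[x_i]_\sigma$ therefore satisfies
$$\Sigma\le c^{-1}\sum_j\beta_j[x_j]_\sigma+CB\le\frac\rho c\,\Sigma+CB .$$
Since $\rho<c$, all the seminorms $[x_i]_\sigma$ and $[u_k]_\sigma$ are at most $CB$. By Lemma 2.3(ii), the left side of (11) is at most $CBL^{\sigma-1/2}=CL^{1/p}$. Letting $\delta\to0$ proves (11).

*Step 5: conclusions.* In case (i), the increments of $(e_m)$ are $p$-summable. By (9) and Young's convolution inequality, so is $(d_m)$. By (10), $(y_m)$ satisfies $(E_p)$. The right side of (11) thus tends to zero as $l\to\infty$, uniformly in $N$, and $(x_m,u_m)$ converges. The limit solves (6), because $y_m\to0$, the mappings $\Phi_i,W_k$ are continuous, and the sets $K_k$ are closed.

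In case (ii), choose $p\ge1$ with $\sigma_\rho<1/p<\min\{\kappa,\sigma_\rho+\varepsilon\}$. Then (i) applies. By (9) and (10), $d_m+\|y_m\|=O(m^{-\kappa})$. By (2), the right side of (11) is $O(l^{1/p-\kappa})$, uniformly in $N$. Letting $N\to\infty$ gives the rate. $\square$

## 4. Examples and Remarks on the Error Condition

Fix $\rho\in(0,1)$ and put
$$\vartheta=\arcsin\rho,\qquad\gamma=\frac{2\vartheta}\pi,\qquad\nu=\cos\vartheta\,e^{-\mathrm i\vartheta},\qquad\mu=1-\nu=\mathrm i\sin\vartheta\,e^{-\mathrm i\vartheta}.$$
Then $|\mu|=\rho$, $0<\gamma<1$ and $1+\gamma=2\sigma_\rho$. On the closed unit disc we have the absolutely convergent expansion
$$1-(1-\zeta)^\gamma=\sum_{l\ge1}c_l\zeta^l,\qquad c_l=\frac\gamma l\prod_{r=1}^{l-1}\Big(1-\frac\gamma r\Big). \tag{14}$$
Here $c_1=\gamma$, $\sum_lc_l=1$, $c_l\asymp l^{-1-\gamma}$ and $0<c_l\le l^{-1-\gamma}$.

Let $V$ be complex $\ell^2$, regarded as a real Hilbert space with $\langle a,b\rangle=\operatorname{Re}\sum_la_l\overline{b_l}$. Define
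$$\phi(s)=\Big(\sqrt{c_l/l}\,\big(e^{\mathrm ils}-1\big)\Big)_{l\ge1},\qquad K=\nu\,\overline{\operatorname{conv}}\,\phi(\mathbb R).$$
The curve $\phi$ is continuous and $2\pi$-periodic, with $\phi(0)=0$ and $\|\phi(s)\|\le2$. Hence $K$ is compact and convex and contains $0$.

The next lemma shows that every chord of $\phi$ is an inward normal to $K$ at a point of the corresponding arc of $\nu\phi$.

**Lemma 4.1.** (i) *For $|s-r|\le\pi$, we have $\|\phi(s)-\phi(r)\|\asymp|s-r|^{\sigma_\rho}$. The upper bound holds for all $r,s$.*

(ii) *If $a<b<a+2\pi$, there is $r\in[a,b]$ such that*
$$\langle\phi(b)-\phi(a),\,\nu\phi(r)-v\rangle\le0\qquad\text{for all }v\in K. \tag{15}$$
*Consequently, $\phi(b)$ is the point of $\phi(b)-\nu\phi(r)+K$ nearest to $\phi(a)$.*

*Proof.* (i) With $h=|s-r|$,
$$\|\phi(s)-\phi(r)\|^2=4\sum_l\frac{c_l}l\sin^2\frac{lh}2\le\sum_ll^{-2-\gamma}\min\{4,l^2h^2\}\le Ch^{1+\gamma}. \tag{16}$$
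For the lower bound, keep the terms with $l\le\pi/h$ and use $\sin(lh/2)\ge lh/\pi$.

(ii) Define the continuous periodic function $\psi(t)=\operatorname{Re}\big(\mathrm i\nu(1-e^{\mathrm it})^\gamma\big)$. Using $e^{-\mathrm ilb}-e^{-\mathrm ila}=-\mathrm il\int_a^be^{-\mathrm ils}ds$ and (14), we obtain
$$\begin{aligned}\langle\nu\phi(r),\phi(b)-\phi(a)\rangle&=\int_a^b\operatorname{Re}\Big(-\mathrm i\nu\sum_lc_l\big(e^{\mathrm il(r-s)}-e^{-\mathrm ils}\big)\Big)ds\\&=\int_a^b\big(\psi(r-s)-\psi(-s)\big)\,ds .\end{aligned}$$
Thus (15) holds whenever $r$ minimizes the periodic $C^1$ function $\Psi(r)=\int_{r-b}^{r-a}\psi(t)\,dt$.

For $0<t<2\pi$ we have $1-e^{\mathrm it}=2\sin(t/2)\,e^{\mathrm i(t-\pi)/2}$. Since $\vartheta=\pi\gamma/2$,
$$\psi(t)=\cos\vartheta\,\Big(2\sin\frac t2\Big)^\gamma\sin\Big(\gamma\pi-\frac{\gamma t}2\Big)>0,\qquad\frac{\psi'(t)}{\psi(t)}=\frac\gamma2\Big(\cot\frac t2-\cot\Big(\gamma\pi-\frac{\gamma t}2\Big)\Big).$$
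Hence $\psi$ increases strictly on $(0,t_0)$ and decreases strictly on $(t_0,2\pi)$, where $t_0=2\pi\gamma/(1+\gamma)$.

Take a minimizer $r\in[a,a+2\pi)$ of $\Psi$, and suppose that $r>b$. Then $0<r-b<r-a<2\pi$, and the equation $\Psi'(r)=\psi(r-a)-\psi(r-b)=0$ forces $r-b<t_0<r-a$. It follows that $\Psi'$ is strictly decreasing near $r$, which is impossible at a minimum. Therefore $r\in[a,b]$. $\square$

Consider the instance of (6) given by
$$\Phi(x,u)=u,\qquad U(x)=\mu x+K\qquad(x,u\in V). \tag{17}$$
It is of moving-set type, with $\omega=0$ and gain $\rho$. Its solutions are the pairs $(x,x)$ with $x\in\overline{\operatorname{conv}}\,\phi(\mathbb R)$.

**Theorem 4.2.** *Let $\rho\in(0,1)$, $\alpha\in(0,1]$ and $\kappa>0$. There are errors with $\|e_m\|=O(m^{-\kappa})$ for which Algorithm 3.2, applied to (17) from $x_0=u_0=0$, behaves as follows.*

(i) *If $\kappa\le\sigma_\rho$, every point of $\phi(\mathbb R)$ is a norm cluster point of both $(x_m)$ and $(u_m)$. In particular, neither sequence converges even weakly.*

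(ii) *If $\kappa>\sigma_\rho$, then $x_m$ converges to a point $x_\infty$, and $\|x_m-x_\infty\|\asymp m^{\sigma_\rho-\kappa}$ as $m\to\infty$.*

*Proof.* Put $s_0=r_0=0$ and $s_m=s_{m-1}+m^{-\kappa/\sigma_\rho}$. For $m\ge1$, let $r_m\in[s_{m-1},s_m]$ be given by Lemma 4.1(ii). Define
$$u_m=\phi(s_m),\qquad x_m=\mu^{-1}\big(\phi(s_m)-\nu\phi(r_m)\big),$$
and
$$e_m=\alpha^{-1}(x_{m+1}-x_m)+x_m-u_m. \tag{18}$$
By the lemma, $u_m$ is the point of $U(x_m)$ nearest to $u_{m-1}$. Equation (18) says that $x_{m+1}=(1-\alpha)x_m+\alpha u_m+\alpha e_m$. These sequences are therefore the ones generated by the algorithm.

Since $\mu+\nu=1$, we have $x_m-u_m=\mu^{-1}\nu\big(\phi(s_m)-\phi(r_m)\big)$. By Lemma 4.1(i), both $\|x_m-u_m\|$ and $\|u_{m+1}-u_m\|$ are $O(m^{-\kappa})$. By (18), so is $\|e_m\|$.

If $\kappa\le\sigma_\rho$, then $s_m\to\infty$ and $s_m-s_{m-1}\to0$, which proves (i). If $\kappa>\sigma_\rho$, then $s_m$ has a finite limit $s_\infty$, and $s_\infty-s_m\asymp m^{1-\kappa/\sigma_\rho}$. Lemma 4.1(i) gives $\|u_m-\phi(s_\infty)\|\asymp m^{\sigma_\rho-\kappa}$. Since $x_m-u_m$ is of smaller order, (ii) follows. $\square$

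Part (ii) shows that the exponent in Theorem 3.4(ii) is optimal. For $\kappa>1$ the errors satisfy the original condition of [1]. In that range, summing the increments as in [1] gives the rate $m^{1-\kappa}$, whereas the worst case for Algorithm 3.2 is $m^{\sigma_\rho-\kappa+o(1)}$.

Part (i) gives divergence with $p$-summable errors for every $p>p_*(\rho)$. We next show that $(E_p)$ is also insufficient at $p=p_*(\rho)$.

**Theorem 4.3.** *Let $\rho\in(0,1)$, $\alpha\in(0,1]$ and $p\ge1$. Algorithm 3.2 converges strongly for all systems of moving-set type with $\Lambda<1$ and gain at most $\rho$, all starting points and all errors satisfying $(E_p)$, if and only if $p<p_*(\rho)$.*

*Proof.* By Theorems 3.4 and 4.2, only the case $p=p_*(\rho)$ remains. Choose $\rho_j\in(\rho,1)$, $j\ge1$, and attach the subscript $j$ to the objects constructed from $\rho_j$. Take $\rho_j$ so close to $\rho$ that $|\mu_j/\mu-1|\le2^{-j}$.

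Place $\phi_j$ and $K_j$ in the $j$th summand of a Hilbert direct sum of copies of $V$. The set $K'=\overline{\operatorname{conv}}\bigcup_jK_j$ is bounded. The system $\Phi(x,u)=u$, $U(x)=\mu x+K'$ has $\Lambda=\rho$ and gain $\rho$.

Start from $x_0=u_0=0$ and divide the positive integers into consecutive blocks of even lengths $N_j$. In block $j$, let $u_m$ run through the points $\phi_j(2\pi l/N_j)$, $l=1,\dots,N_j$. Each block ends at $0$. Let $r_m$ be given by Lemma 4.1(ii) for the arc from $u_{m-1}$ to $u_m$, put
$$x_m=\mu^{-1}\big(u_m-\nu_j\phi_j(r_m)\big),$$
and define $e_m$ by (18). Inequality (15) extends from $K_j$ to $K'$, because $0\in K_j$ and the other sets $K_i$ are orthogonal to the chord. So these sequences are generated by the algorithm.

In block $j$ we have $x_m-u_m=f_m+f_m'$, where
$$f_m=(\mu_j/\mu-1)u_m,\qquad f'_m=\mu^{-1}\nu_j\big(u_m-\phi_j(r_m)\big).$$
Lemma 4.1(i) gives $\|f'_m\|+\|u_m-u_{m-1}\|\le C_jN_j^{-\sigma_{\rho_j}}$. Since $p\sigma_{\rho_j}>1$, we can choose the $N_j$ so large that $(f_m')$ and $(u_m-u_{m-1})$ are $p$-summable.

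Since $\gamma_j>\gamma$, estimate (16) shows that the curves $\phi_j$ are $1/p$-Hölder with a common constant. The sequence equal to $f$ on block $j$ and zero elsewhere therefore has $\operatorname{Var}_p^{1/p}\le C2^{-j}$. Summing over $j$ shows that $f$, and hence $x-u$, satisfies $(E_p)$. In particular, the increments of $x$ are $p$-summable. By (18), the errors satisfy $(E_p)$.

Finally, every block contains the points $0$ and $\phi_j(\pi)$, and $\|\phi_j(\pi)\|\ge2\sqrt{\gamma_j}\ge2\sqrt\gamma$. Thus neither $(u_m)$ nor $(x_m)$ converges strongly. $\square$

We can now state the answer in terms of the constant used in [1].

**Corollary 4.4.** *Fix $\Lambda_0\in(0,1)$, $\alpha\in(0,1]$ and $p\ge1$. Consider the systems (5) of moving-set type whose data satisfy the hypotheses of [1, Theorem 3.9], with positive Lipschitz constants and with $\Lambda\le\Lambda_0$ computed from (8). The following are equivalent.*

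(a) *Algorithm 3.2 converges strongly to a solution for all such systems, all starting points and all errors satisfying $(E_p)$.*

(b) *The same holds for all errors with $\sum_m\|e_m\|^p<\infty$.*

(c) *$p\le\pi/\arccos(-\Lambda_0)$.*

*Proof.* For these systems all $\omega_i$ are positive, so $\rho<\Lambda_0$. Hence (c) gives $p<p_*(\rho)$, and Theorem 3.4 gives (a). By (2), (a) implies (b).

Suppose that (c) fails. Choose $\rho\in(0,\Lambda_0)$ with $p>p_*(\rho)$. In (5) take $n=1$, let all spaces be $V$, identified with its dual, and put
$$\eta(x,y)=x-y,\quad M=F=G=g=I,\quad H=A=P=0,\quad a=0,\quad S(x)=\{0\},\quad T(x)=\mu x+K.$$
The space $V$ is $2$-uniformly smooth, $H$ is monotone, and $M$ is general $(H,\eta)$-strongly monotone with constant $1$. The mapping $G$ is $1$-Lipschitz and $(1,1)$-relaxed cocoercive, and these constants satisfy the additional inequality imposed in [1] for even smoothness exponents.

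Take $\lambda_1=1$ and assign sufficiently small positive Lipschitz constants to the zero mappings. Then (8) gives $\Lambda\le\Lambda_0$. Apart from the constant selection from $S$, the resulting system (6) is (17). Theorem 4.2(i) with $\kappa=\sigma_\rho$ gives divergence with $p$-summable errors, so (b) fails. $\square$

**Corollary 4.5.** *For every $\sigma\in(\frac12,1)$, the constant in Theorem 2.5 is the best possible over all compact convex subsets $K$ of $\ell^2$.*

*Proof.* Suppose that $c[u]_\sigma\le[w]_\sigma$ held for all these sets, with some $c>|\cos\pi\sigma|$. We may assume $c\le1$. The proof of Theorem 3.4 would then give convergence for (17) under $(E_p)$ whenever $\rho<c$ and $1\le p<1/\sigma$.

Choose $\rho\in(|\cos\pi\sigma|,c)$, so that $\sigma_\rho>\sigma$, and take $p\in(1/\sigma_\rho,1/\sigma)$. The errors of Theorem 4.2(i) with $\kappa=\sigma_\rho$ are $p$-summable, but the iterates diverge. This is a contradiction. $\square$

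**Remark 4.6.** The divergence examples limit every extension of [1, Theorem 3.9] that admits nearest-point selections and moving sets in $\ell^2$. The matching convergence theorem is proved only for systems of moving-set type. We do not determine the threshold for convex values of varying shape, for non-singleton values in non-Hilbert spaces, or in a fixed finite dimension.

## References

[1] J. Balooee, M. Postolache, Y. Yao, *An algorithmic approach for a system of extended multi-valued variational-like inclusions in Banach spaces*, Filomat **37**(9) (2023) 2935–2960.

[2] C. Castaing, N. Marie, P. Raynaud de Fitte, *Sweeping processes perturbed by rough signals*, arXiv:1702.06495.

[3] A. Falkowski, L. Słomiński, *Sweeping processes with stochastic perturbations generated by a fractional Brownian motion*, arXiv:1505.01315.

[4] Y.P. Fang, N.J. Huang, *H-monotone operator and resolvent operator technique for variational inclusions*, Appl. Math. Comput. **145** (2003) 795–803.

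[5] P.K. Friz, N.B. Victoir, *Multidimensional Stochastic Processes as Rough Paths*, Cambridge University Press, 2010.

[6] J. Kopfová, V. Recupero, *BV-norm continuity of sweeping processes driven by a set with constant shape*, arXiv:1512.08711.

[7] P. Krejčí, *Hysteresis, Convexity and Dissipation in Hyperbolic Equations*, Gakkōtosho, Tokyo, 1996.

[8] M. Kunze, M.D.P. Monteiro Marques, *On parabolic quasi-variational inequalities and state-dependent sweeping processes*, Topol. Methods Nonlinear Anal. **12** (1998) 179–191.

[9] J.J. Moreau, *Evolution problem associated with a moving convex set in a Hilbert space*, J. Differential Equations **26** (1977) 347–374.

[10] S.B. Nadler, *Multi-valued contraction mappings*, Pacific J. Math. **30** (1969) 475–488.

[11] J. von Neumann, I.J. Schoenberg, *Fourier integrals and metric geometry*, Trans. Amer. Math. Soc. **50** (1941) 226–251.

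[12] R.T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim. **14** (1976) 877–898.

[13] F.Q. Xia, N.J. Huang, *Variational inclusions with a general H-monotone operator in Banach spaces*, Comput. Math. Appl. **54** (2007) 24–30.

[14] G. Zames, P.L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control **6** (1968) 89–108.
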